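# THE STATE AT SINGULAR POINTS: SHARP INTERFACE BOUNDS WITHOUT CONSTANT RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An *interface* of an objective $f(x,y)$ is a summary of $x$ that carries all of its interaction with $y$. The rank of the cross-Hessian is known to equal the least dimension of an interface near a point where that rank is constant. We drop both constancy and locality. For a real-analytic objective of generic rank $r$, every compact set of inputs has a continuous interface with values in an $r$-dimensional pseudomanifold. This state can be stored in $2r$ real numbers, one fewer than generic measurements give, and in $2r-1$ when $r\ge5$ is not a power of two. Each count is optimal for infinitely many $r$. Analyticity is needed, since the worst case over $C^\infty$ objectives is exactly $2r+1$. Near any one point of an analytic objective $2r-1$ numbers suffice, and a polynomial can require $3(r-1)/2$. The proof pairs off the sheets of an analytic map and extends the Haefliger–Hirsch embedding theorem from manifolds to pseudomanifolds.

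## 1 INTRODUCTION

A state with few degrees of freedom can take more numbers to store. An objective that reads only the heading of a planar vector has one degree of freedom, yet no continuous scalar records every heading. An objective that reads the principal axis of a $3\times3$ covariance matrix has two, and an exact continuous encoder needs four outputs. The number of degrees of freedom can also vary from point to point: a score that reads the product $ab^\top$ loses rank when either factor vanishes. An encoder has to work on all the inputs it meets, including these.

Anonymous (2027) identifies the dimension of such a state from second derivatives. Theorem 2.4 of that paper says that, for an analytic objective, the cross-Hessian rank is the least dimension of an analytic submersive interface near any point where the rank is locally constant. It makes no claim at a rank drop or on a prescribed region. Results on generic measurements do cover those cases (Sontag, 2002; Amir et al., 2023), and their method yields $2r+1$ numbers.

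This paper shows what replaces the constant-rank theorem. The generic rank $r$ remains the exact dimension of the state space, and that space can be chosen without branching in codimension one. As a result it obeys the embedding bounds $2r$ and $2r-1$ known for smooth manifolds, however singular the objective is.

Section 2 states the results. Section 3 gives the objectives that limit them, and Section 4 describes the construction. The remaining proofs are in the appendices.

## 2 IDENTIFICATION WITHOUT CONSTANT RANK

Let the context $x$ range over a connected open set $U\subseteq\mathbb R^n$ and the probe $y$ over a connected open set $V\subseteq\mathbb R^p$. Fix $y_*\in V$ and define the *payoff differences*
$$u_y(x):=f(x,y)-f(x,y_*).$$
We call $f$ analytic, or smooth, when $(x,y)\mapsto u_y(x)$ is real-analytic, or $C^\infty$. A term in $x$ alone is thus unrestricted. The setting of Anonymous (2027, Theorem 2.4) is included by taking its coupling $h$ as our $f$.

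Differentiating and integrating in $y$ shows that the cross-Hessian rows at $x$ span
$$L(x):=\operatorname{span}\{\nabla_x\partial_{y_b}f(x,y):y\in V,\ b\le p\}=\operatorname{span}\{\nabla u_y(x):y\in V\}.$$
The *rank* of $f$ is $r:=\max_x\dim L(x)$. We assume $r\ge1$, since rank zero means that the blocks do not interact. For analytic $f$ the maximum is attained on an open set of full measure. By Theorem 2.2 of Anonymous (2027), the cross-Hessians at one random context and at least $r$ random probes then stack to rank $r$ almost surely.

An *interface on* $K\subseteq U$ is a continuous map $\rho$ from $K$ to a metric space such that
$$f(x,y)=A(x)+H(\rho(x),y)\qquad\text{on }K\times V$$
for some functions $A,H$. Equivalently,
$$\rho(x)=\rho(x')\ \Longrightarrow\ u_y(x)=u_y(x')\ \text{ for all }y\in V.\tag{1}$$
For compact $K$, the choice $A=f(\cdot,y_*)$ makes $H$ continuous on $\rho(K)\times V$. The *width* $w(K)$ is the least $d$ for which some interface on $K$ takes values in $\mathbb R^d$. The *local width* $w(x_0)$ is the least width of a neighborhood of $x_0$.

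Standard arguments give the following baseline.

**Proposition 2.1 (Baseline bounds).** *Let $f$ be smooth of rank $r$.*

1. *If a compact set $K$ contains a neighborhood of a point with $\dim L=r$, then every interface $\rho$ on $K$ has $\dim\rho(K)\ge r$, where $\dim$ is covering dimension.*
2. *There is a smooth interface $U\to\mathbb R^{2r+1}$. It can be chosen analytic when $f$ is analytic.*

In an $m$-dimensional simplicial complex, call the $m$-simplices *facets* and the $(m-1)$-simplices *ridges*. A *pseudomanifold* is a finite complex that is the union of its facets and has at most two facets on each ridge. We assume no connectedness.

**Theorem 2.2 (Exactness without constant rank).** *Let $f$ be analytic of rank $r$ and let $K\subset U$ be compact. Then $f$ has an interface on $K$ with values in an $r$-dimensional pseudomanifold. If $K$ has interior points, no interface on $K$ has an image of smaller dimension.*

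A general $r$-dimensional complex may need $2r+1$ coordinates. The pseudomanifold property is what lowers this count in our main result.

**Theorem 2.3 (Width from the rank).** *Let $f$ be analytic of rank $r$, let $K\subset U$ be compact, and let $x_0\in U$ be arbitrary.*

1. *$w(K)\le 2r$.*
2. *If $r\ge5$ is not a power of two, then $w(K)\le2r-1$.*
3. *$r\le w(x_0)\le2r-1$. If $r-1\ge5$ is not a power of two, then $w(x_0)\le2r-2$.*
4. *If $r=1$ and $K$ is a box with interior, then $w(K)=1$.*

*The upper bounds are achieved by restrictions of continuous subanalytic maps.*

For rank one, the generic reading is therefore the exact width at every point and on every box. This covers the coupling $x^2y/2$, with which Anonymous (2027, Example A.3) shows that the reading at a rank drop can be wrong.

Let $W_{\rm an}(r)$ and $W_\infty(r)$ be the largest widths of a compact set over all analytic, respectively smooth, objectives of rank $r$. Let $\alpha(r)$ count the ones in the binary expansion of $r$.

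**Theorem 2.4 (Sharpness).** *For every $r\ge1$:*

1. *$W_{\rm an}(r)\ge2r-\alpha(r)+1$. Hence $W_{\rm an}(r)=2r$ if $r$ is a power of two, and $W_{\rm an}(r)=2r-1$ if $r\ge5$ and $\alpha(r)=2$.*
2. *$W_\infty(r)=2r+1$, and some smooth objective of rank $r$ has a point of local width $2r$.*
3. *Some polynomial objective of rank $r$ has a point of local width at least $3(r-1)/2$.*

Thus for $r\ne3$, an analytic objective can need $2r$ numbers exactly when $r$ is a power of two. Part 2 shows that parts 1 and 3 of Theorem 2.3 fail for smooth objectives at every rank. Part 3 shows that no bound $r+O(1)$ holds at singular points.

## 3 READING THE BOUNDS ON FOUR OBJECTIVES

These objectives prove Theorem 2.4. The last three have the form $f(x,y)=\langle F(x),y\rangle$. For such an objective the rank is the largest rank of $DF$, and an interface must separate any two contexts that $F$ separates.

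The first objective reads principal axes. Write $r=\sum_i2^{k_i}$ in binary. The context is a tuple of symmetric matrices $x_i$ of sizes $2^{k_i}+1$, each with a simple largest eigenvalue. Let $\Pi(x_i)$ be the orthogonal projector onto its eigenspace, and set
$$f(x,y)=\sum_i y_i^\top\Pi(x_i)\,y_i .$$
The map $\Pi$ is an analytic retraction of the connected context set onto the manifold $M=\prod_i\mathbb{RP}^{2^{k_i}}$ of projector tuples. The payoff differences are linear in $\Pi$ and determine it. So the rank is $r$, and an interface on any compact set containing $M$ embeds $M$. The normal Stiefel–Whitney class of $M$ in degree $r-\alpha(r)$ is nonzero, which excludes even a topological embedding in $\mathbb R^{2r-\alpha(r)}$ (Thom, 1952; see Skopenkov, 2008, Section 2). This proves part 1.

The second objective is smooth and has a branching state space. Let $\Sigma$ be the $r$-skeleton of the standard simplex in $\mathbb R^{2r+3}$, and let $U$ be its open sup-norm neighborhood of radius $\delta=1/(2r+2)$. Each $x\in U$ has at least one and at most $r+1$ coordinates above $\delta$. With $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise, put
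$$F_i(x)=\frac{\psi(x_i-\delta)}{\sum_j\psi(x_j-\delta)} .$$
Then $F$ maps $U$ into $\Sigma$, has largest rank $r$, and maps each face of $\Sigma$ into itself. The van Kampen–Flores theorem says that every continuous map $\Sigma\to\mathbb R^{2r}$ identifies two points of disjoint faces (Matoušek, 2003). Since $F$ separates such points, $w(\Sigma)\ge2r+1$. Proposition 2.1 gives equality.

The third objective is smooth and cannot be compressed near the origin. Divide the plane into three open sectors of angle $120^\circ$. Let $\theta:\mathbb R^2\to\mathbb R^3$ be smooth, with $j$-th coordinate positive on sector $j$ and zero elsewhere. Then $\theta$ has largest rank one, and $\theta(z)\ne\theta(-z)$ for $z\ne0$. The map $F(z_1,\dots,z_r)=(\theta(z_1),\dots,\theta(z_r))$ on $\mathbb R^{2r}$ has largest rank $r$ and separates antipodal points. The Borsuk–Ulam theorem, applied to small spheres, gives $w(0)=2r$. This completes part 2.

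The fourth objective is polynomial. Part 3 is trivial for $r=1$, so let $k=r-1\ge1$. Index the context by $v\in\{0,1\}^k$ and put
$$F_{i,c}(x)=\prod_{v:\,v_i=c}x_v,\qquad 1\le i\le k,\quad c\in\{0,1\}.\tag{2}$$
The exponent vectors span the affine functions on the cube, so the rank is $k+1=r$. Appendix B proves $w(0)\ge3k/2$.

## 4 CONSTRUCTION WITHOUT A SMOOTH QUOTIENT

Finitely many payoff differences form an interface $F$, and on a finite union of cubes the image of $F$ can be triangulated. Many facets of the image may meet along a ridge. Normalization would remove this branching for an algebraic image, but the image of an analytic map need not lie in any analytic set of its own dimension.

We work instead with slices transverse to a ridge. On each slice $F$ has rank at most one, so near each context its image lies in a single irreducible curve. Such a curve has only two real half-branches. This pairs off the facets around the ridge. Cutting the image apart and regluing only the paired facets produces the pseudomanifold of Theorem 2.2.

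Its coordinates come from the following theorem. Part 1 goes back to van Kampen (1933). Part 2 is, to our knowledge, new.

**Theorem 4.1 (Embedding pseudomanifolds).** *Let $Y$ be a pseudomanifold of dimension $m\ge1$.*

1. *$Y$ embeds piecewise linearly in $\mathbb R^{2m}$.*
2. *If $m\ge5$ is not a power of two, $Y$ embeds piecewise linearly in $\mathbb R^{2m-1}$.*

The proof for manifolds uses Poincaré duality and characteristic classes, neither of which is available here. We show that the first embedding obstruction is governed by holonomy on the dual graph. Every holonomy that matters is pulled back from a circle, a lens space or $\mathbb{RP}^m$, and each of these embeds in $\mathbb R^{2m-1}$. A computation with Steenrod squares removes the second obstruction.

## 5 RELATED WORK: RANK BOUNDS AND EMBEDDINGS

The closest result is the constant-rank theorem of Anonymous (2027), from which we take the notion of an interface with an offset and the use of payoff differences. Rank criteria at regular points also appear for sufficient statistics (Barankin & Katz, 1959) and for experiments (Sontag, 2002, Lemma 2.3). Related lower bounds govern communication with real messages (Abelson, 1980; Luo, 1994; Blanc et al., 2026), and Li et al. (2026) use cross-Hessian ranks to constrain latent variable models. Our upper bounds concern continuous interfaces that stay exact on the singular set.

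Global upper bounds come from generic measurements. Sontag (2002) shows that $2n+1$ experiments suffice for an analytic family with $n$ parameters, and that this number of experiments can be necessary. Amir et al. (2023) and Alberti et al. (2026) extend the count to wider model classes. Proposition 2.1(2) is the same projection argument, due in substance to Whitney and to Mañé (1981), and we do not claim it as new. Theorem 2.3 goes below this count by using coordinates that need not be measurements.

For closed manifolds, the embedding in $\mathbb R^{2m-1}$ follows from Haefliger & Hirsch (1963) and calculations of normal classes begun by Massey (1960). Horvatić (1971) and Sarkaria (1987) embed classes of singular polyhedra in $\mathbb R^{2m}$. Melikhov (2009) goes below $2m$ under global and local homological hypotheses, which Theorem 4.1 does not impose. Our obstruction framework is the classical one reviewed in that paper.

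Three further ideas are borrowed. Our ungluing imitates normalization in codimension one. Lemma A.1 is an elementary relative of the factorization of holomorphic first integrals in Mattei & Moussu (1980). Appendix B applies the cyclic-group method of Bárány et al. (1981) to the map (2), which is a toric quotient in the sense of Cox (1995).

## 6 LIMITATIONS AND SCOPE

Some constants remain undetermined. We know only that $W_{\rm an}(3)$ is $5$ or $6$. When $\alpha(r)\ge3$, our bounds differ by $\alpha(r)-2$. Any better upper bound would apply to topological embeddings of all closed smooth $r$-manifolds, because the first objective of Section 3 works with any analytic tubular retraction. The worst local width lies between $3(r-1)/2$ and $2r-1$. Our sharp global examples have noncontractible context sets, so boxes may admit better bounds.

The interfaces of Theorem 2.3 come from subanalytic maps, which are Hölder continuous and analytic on a dense open set. We do not show that they can be analytic everywhere. With that requirement, our bound is the baseline $2r+1$. The proofs also give no efficient algorithm.

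## 7 CONCLUSION

The generic cross-Hessian rank of an analytic objective is the dimension of its state space on every compact region with interior, including regions where the rank drops. Storing that state takes at most $2r$ numbers. Apart from the open case $r=3$, all $2r$ can be needed exactly when $r$ is a power of two.

## A PROOFS FOR IDENTIFICATION WITHOUT CONSTANT RANK

### A.1 The Baseline

*Proof of Proposition 2.1.* For part 1, choose $r$ payoff differences with independent gradients at the given point. Together they are injective on a small closed $r$-disc in $K$. By (1), $\rho$ embeds that disc.

For part 2, let $d=2r+1$. Let $F:U\to\mathbb R^N$ be any finite list of multiples of payoff differences, and put $\Phi(x,x')=F(x)-F(x')$. The set
$$\{(x,x',c):\ c\in\mathbb R^{d\times N},\ \Phi(x,x')\ne0,\ c\,\Phi(x,x')=0\}$$
is a manifold. Its tangent vectors satisfy $\dot c\,\Phi\in c(\operatorname{im}D\Phi)$, a space of dimension at most $2r<d$. So its projection to $c$ is nowhere a submersion. By Sard's theorem, for almost every $c$ the map $cF$ separates every pair that $F$ separates.

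If $f$ is analytic, some $2n+1$ probes separate every pair of contexts that any probe separates (Sontag, 2002, Theorem 2). With $F$ built from these probes, $cF$ is an analytic interface.

If $f$ is smooth, take a dense sequence $y_j$ in $V$. Choose weights $\omega_j>0$ so that $\rho_c=\sum_jc_j\omega_ju_{y_j}$ converges in $C^\infty(U)$ for every $c$ in the Banach space of null sequences in $\mathbb R^d$. The pairs separated by some probe form a countable union of compact sets. For each of these compact sets, the $c$ for which $\rho_c$ separates all its pairs form an open set. That set is dense, by truncation and the first paragraph of part 2. Baire's theorem supplies a $c$ that works for all of them. □

### A.2 Pairing the Sheets

We use two theorems on bounded subanalytic sets (van den Dries, 1998, Chapters 8 and 9).

- *Triangulation.* A compact subanalytic set has a subanalytic triangulation in which finitely many given subanalytic subsets are unions of open simplices.
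- *Hardt triviality.* A continuous subanalytic map from such a set to $\mathbb R^k$ is a product over a neighborhood of almost every point, compatibly with finitely many given subanalytic subsets.

A *half-branch* at a point is the germ of a subanalytic open arc ending there.

**Lemma A.1 (Rank-one germs).** *Let $\Psi:(\mathbb R^k,0)\to(\mathbb R^N,z)$ be a nonconstant analytic germ with $\operatorname{rank}D\Psi\le1$. Then $\Psi$ takes values in an irreducible complex curve germ at $z$ that has exactly two real half-branches.*

*Proof.* Choose $v$ so that $\gamma(t)=\Psi(tv)$ is nonconstant. The image of its complexification is an irreducible curve germ $C$, invariant under conjugation. For small $t_0\ne0$ we have $\gamma'(t_0)\ne0$. By the rank theorem, $\Psi$ maps a neighborhood of $t_0v$ into the image of $\gamma$. So each holomorphic equation of $C$, composed with $\Psi$, vanishes on an open set, and by the identity theorem it vanishes near $0$.

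The normalization of $C$ is a disc mapping bijectively onto $C$. Conjugation lifts to an antiholomorphic involution of that disc, whose fixed set is an arc through the center. This gives the two real half-branches. □

Let $f$ be analytic, and enlarge $K$ to a finite union of closed cubes in $U$. By Sontag's theorem some finite list $F:U\to\mathbb R^N$ of payoff differences is an interface. After adding probes, $DF$ has rank $r$ on a dense open set, and it has rank at most $r$ everywhere. So $F(K)$ is a compact subanalytic set of dimension $r$.

Given a triangulation of $F(K)$ and a facet $\tau$ with interior $\tau^\circ$, put
$$K_\tau:=\overline{K\cap F^{-1}(\tau^\circ)} .$$
Every small cube in $K$ has an $r$-dimensional image. Hence the preimage of the $(r-1)$-skeleton is nowhere dense in $K$, and the sets $K_\tau$ cover $K$.

**Lemma A.2 (No three sheets).** *For distinct facets $\tau_1,\tau_2,\tau_3$, the set*
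$$B=F(K_{\tau_1}\cap K_{\tau_2})\cap F(K_{\tau_1}\cap K_{\tau_3})$$
*has dimension less than $r-1$. For $r=1$ this means that it is empty.*

*Proof.* Suppose not. Choose a linear map $\ell:\mathbb R^N\to\mathbb R^{r-1}$ such that $\ell(B)$ has interior. By Sard's theorem and Hardt triviality, there is $s\in\ell(B)$ with two properties:

- $s$ is a regular value of $\ell F$ on $U$.
- Near $s$, the maps $\ell F|_K$ and $\ell|_{F(K)}$ are products, compatibly with the sets $K\cap F^{-1}(\tau_i^\circ)$ and $\tau_i^\circ$ respectively.

Take $z\in B$ with $\ell(z)=s$. It lies on the boundary of each $\tau_i$. By the product structure, $b_i=\tau_i^\circ\cap\ell^{-1}(s)$ is one-dimensional and accumulates at $z$. Its germ at $z$ is therefore a finite union of half-branches. There is exactly one, because $z$ has arbitrarily small neighborhoods in $F(K)$ that meet $\tau_i^\circ$ in a connected set.

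On the analytic manifold $M=(\ell F)^{-1}(s)\subseteq U$, the rank of $F$ is at most $r-(r-1)=1$. Choose $x\in K_{\tau_1}\cap K_{\tau_2}$ with $F(x)=z$. By the product structure on $K$, the point $x$ is a limit of points of $M$ mapped into $b_1$, and also of points of $M$ mapped into $b_2$. Lemma A.1, applied to $F|_M$ at $x$, gives a curve $C$ that meets $b_1$ and $b_2$ arbitrarily near $z$. By subanalyticity, $C$ contains both germs.

Likewise a point of $K_{\tau_1}\cap K_{\tau_3}$ over $z$ gives a curve $C'$ containing $b_1$ and $b_3$. Distinct irreducible curve germs meet only at their base point, so $C=C'$. This curve has three real half-branches, contradicting Lemma A.1. □

*Proof of Theorem 2.2.* Fix a triangulation $\mathcal T_0$ of $F(K)$. Choose a second triangulation $\mathcal T$ compatible with the simplices of $\mathcal T_0$ and with all sets $F(K_\tau\cap K_{\tau'})$ for facets $\tau,\tau'$ of $\mathcal T_0$. Call two distinct facets $\tau,\tau'$ of $\mathcal T$ *linked across* a ridge $\sigma$ if $F(K_\tau\cap K_{\tau'})$ meets $\sigma^\circ$.

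*Linking is a matching.* Suppose $\tau_1$ is linked across $\sigma$ to two different facets $\tau_2,\tau_3$. Each facet of $\mathcal T_0$ is a manifold with boundary, triangulated by $\mathcal T$. Since $\sigma$ lies in three facets of $\mathcal T$, it cannot be interior to a facet of $\mathcal T_0$. So the $\tau_i$ lie in three distinct facets $\tau_i^0$ of $\mathcal T_0$. The set $\sigma^\circ$ meets $F(K_{\tau_1^0}\cap K_{\tau_j^0})$ for $j=2,3$, and by compatibility it lies in both sets. This contradicts Lemma A.2.

*Regluing.* Form $Y$ from the disjoint union of the facets of $\mathcal T$ as follows. Identify all copies of each point of the $(r-2)$-skeleton. Identify two copies of a ridge when their facets are linked across it. Each ridge of $Y$ then lies in at most two facets, so the barycentric subdivision of $Y$ is a pseudomanifold.

For $x\in K_\tau$, let $q(x)$ be the copy of $F(x)$ in $\tau$. If also $x\in K_{\tau'}$ with $\tau'\ne\tau$, then $F(x)$ lies either in the $(r-2)$-skeleton or in an open ridge across which $\tau$ and $\tau'$ are linked. So $q:K\to Y$ is well defined. It is continuous on each of the finitely many closed sets $K_\tau$, hence on $K$. Since $q(x)$ determines $F(x)$, it is an interface. Minimality follows from Proposition 2.1(1), because points of rank $r$ are dense. □

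*Proof of Theorem 2.3.* For parts 1 and 2, compose $q$ with an embedding from Theorem 4.1.

For part 3, the lower bound is Theorem 2.2. For the upper bounds, take $K$ to be a cube around $x_0$ and subdivide $Y$ so that $q(x_0)$ is a vertex. A neighborhood of $x_0$ maps into the star of that vertex. If $r=1$, the star is an arc. Otherwise it is the cone over an $(r-1)$-dimensional pseudomanifold. Theorem 4.1 embeds the latter in $\mathbb R^{2r-2}$, or in $\mathbb R^{2r-3}$ under the extra hypothesis, and the cone needs one more coordinate.

For part 4, $q$ maps the box into an arc or a circle. Its lift to the universal cover is a real-valued interface.

All of these maps are subanalytic by construction. □

### A.3 Embedding Pseudomanifolds

The *deleted product* $D(Y)$ of a complex $Y$ is the union of the cells $\sigma\times\tau$ with $\sigma\cap\tau=\varnothing$. Let $t$ swap its factors, and let $t$ act antipodally on spheres. We use three published results.

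- **(W)** If $2d\ge3(m+1)$, a finite $m$-complex $Y$ embeds piecewise linearly in $\mathbb R^d$ whenever $D(Y)$ maps equivariantly to $S^{d-1}$ (Weber, 1967).
- **(S)** Let $k\ge3$, and let $g$ map the $(k+1)$-skeleton of a complex to $S^k$. The obstruction class of $g$ in $H^{k+2}(\,\cdot\,;\mathbb Z/2)$ is $\mathrm{Sq}^2$ of the reduction of the integral class $g^*[S^k]$ (Steenrod, 1947).
- **(P)** If $m$ is not a power of two, $\mathbb{RP}^m$ embeds in $\mathbb R^{2m-1}$ (see Skopenkov, 2008, Theorem 2.3(a)).

*The first obstruction.* Let $\mathbb T=\mathbb R/\mathbb Z$. A *test cycle* of degree $d$ is a cellular cycle of the form $Z=(1+(-1)^dt)X$ with $X\in C_d(D(Y);\mathbb T)$. Give $S^\infty$ its cells $\sigma_k,t\sigma_k$, with $\partial\sigma_k=(1+(-1)^kt)\sigma_{k-1}$. Choose an equivariant cellular map $c:D(Y)\to S^\infty$, and define $e(Z)\in\mathbb T$ by
$$c(Z)=e(Z)\,(1+(-1)^dt)\sigma_d .$$
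This is the value on $Z$ of the integral first obstruction to an equivariant map into $S^{d-1}$. By Pontryagin duality, such a map exists on the $d$-skeleton if and only if $e$ vanishes on all test cycles.

The value $e$ is additive, is natural under equivariant maps, and satisfies $2e=0$. It vanishes in each of these situations:

- **(a)** $Z$ bounds a chain of $D(Y)$ with the same symmetry.
- **(b)** $Z$ lies on an invariant subcomplex that maps equivariantly to $S^{d-1}$.
- **(c)** $X$ is a cycle.
- **(d)** $d\ge3$ is odd and $\partial X=(1+t)B$ for a cycle $B$.

For (c) and (d), note that a cycle of $S^\infty$ of degree $k\ge1$ is a multiple of $(1-(-1)^kt)\sigma_k$, so $1+(-1)^kt$ kills it. In (d) this shows first that $c(X)$ is a cycle. In both cases it then gives $c(Z)=0$.

A *piece* of $Y$ is the union of a maximal family of facets connected through shared ridges. Denote the pieces by $Y_1,Y_2,\dots$. Distinct pieces share no ridge. Because each ridge lies in at most two facets,
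$$\text{an $m$-cycle of a piece that vanishes on one facet is zero.}\tag{3}$$

*Proof of Theorem 4.1(1).* For $m=1$, $Y$ is a disjoint union of arcs and circles.

For $m=2$, $Y$ is a compact surface with finitely many points identified. Embed the surface in $\mathbb R^4$. Join each class of identified points by a tree, with the trees disjoint from each other and otherwise disjoint from the surface. A regular neighborhood of each tree is a ball. Replace the part of the surface inside that ball by the cone over its intersection with the boundary sphere. The result is a copy of $Y$.

For $m\ge3$, split a test cycle of degree $2m$ into its blocks $Z_{ij}$ on $Y_i\times Y_j$. Each block is a cycle. Write $Z_{ii}=\sum_\tau\tau\otimes z_\tau$. Each $z_\tau$ is a cycle vanishing on $\tau$, so $Z_{ii}=0$ by (3). Thus $Z=(1+t)\sum_{i<j}Z_{ij}$, and (c) gives $e(Z)=0$. Now apply (W). □

For part 2 we first show that the cycle condition on a piece involves only facets and ridges.

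**Lemma A.3 (Cycles on one piece).** *Let $X$ be a chain of bidegree $(m,m-1)$ on the deleted product of one piece. If $B=(\partial\otimes1)X$ satisfies $tB=B$, then $\partial X=B$, and so $(1-t)X$ is a cycle.*

*Proof.* We have $(\partial\otimes1)B=0$, and by symmetry $(1\otimes\partial)B=0$. Therefore $(1\otimes\partial)X=\sum_\nu z_\nu\otimes\nu$, where $\nu$ runs over the $(m-2)$-simplices and each $z_\nu$ is an $m$-cycle. Disjointness makes $z_\nu$ vanish on any facet containing $\nu$. By (3), $z_\nu=0$. □

**Proposition A.4 (The first obstruction vanishes).** *Let $m\ge5$ not be a power of two. Let $Y$ be a finite $m$-complex with at most two facets on each ridge, not necessarily the union of its facets. Then $e(Z)=0$ for every test cycle of degree $2m-1$.*

*Proof. Step 1: reduction to one piece.* Write $Z=(1-t)X$ with $X$ of bidegree $(m,m-1)$. Then $B=\partial X$ has bidegree $(m-1,m-1)$ and satisfies $tB=B$. Split $X$ and $B$ into blocks by pieces, giving the index $0$ to ridges that lie in no facet.

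We have $B_{0j}=0$, and so $B_{j0}=0$. For $i,j\ge1$ we have $B_{ij}=(\partial\otimes1)X_{ij}=tB_{ji}$, so each $B_{ij}$ is a cycle. Lemma A.3 gives $\partial X_{ii}=B_{ii}$. Hence
$$\partial\Big(X-\sum_iX_{ii}\Big)=(1+t)\sum_{1\le i<j}B_{ij}.$$
By (d), it suffices to treat each test cycle $(1-t)X_{ii}$.

*Step 2: normalizing the piece.* Reassemble the facets of $Y_i$, gluing only along shared ridges. If some ridges lie in just one facet, double the result along them. Call the resulting space $P$; it maps naturally to $Y_i$.

Disjoint simplices of $Y_i$ remain disjoint in $P$. So, by the proof of Lemma A.3, $X_{ii}$ defines a test cycle of $P$. This cycle lies in the preimage of $D(Y_i)$ and maps to the original cycle, so it has the same value of $e$. Barycentric subdivision only enlarges the deleted product. We may therefore assume that $P$ is simplicial, with simplices as small as we wish.

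Let $\Gamma$ be the dual graph of $P$, with a vertex for each facet and an edge for each ridge. It is connected. For a simplex $\nu$, let $\Gamma_\nu$ be the subgraph of facets and ridges containing $\nu$. Each $\Gamma_\nu$ is connected, because we glued only along ridges and subdivision preserves this property. Consequently
$$\Delta:=\bigcup_{v\text{ a vertex of }P}\Gamma_v\times\Gamma_v$$
is a connected subcomplex of $\Gamma\times\Gamma$ that contains the diagonal.

*Step 3: holonomy.* Orientations of facets form a local system on $\Gamma$, with character $\varepsilon:\pi_1\Gamma\to\{\pm1\}$. The boundary map $C_m(P)\to C_{m-1}(P)$ is the coboundary of $\Gamma$ in this system.

Chains of $P\times P$ of degrees $2m$ and $2m-1$ are thus $0$- and $1$-cochains of $\Gamma\times\Gamma$, twisted by $\chi(g,h)=\varepsilon(g)\varepsilon(h)$. A chain lies on $D(P)$ exactly when its cochain vanishes on $\Delta$. By Lemma A.3, the test cycles are exactly the $1$-cocycles that vanish on $\Delta$ and are fixed by $-t$.

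Choose a base vertex on the diagonal. The involution $-t$ acts on the coefficients there by $s=(-1)^{m+1}$. Summing $Z$ along based loops gives a map $\eta:\pi_1\Gamma\times\pi_1\Gamma\to\mathbb T$ with
$$\eta(\gamma\gamma')=\eta(\gamma)+\chi(\gamma)\eta(\gamma').$$
It vanishes on loops in $\Delta$. Call $a(g):=\eta(g,1)$ the *holonomy* of $Z$. Symmetry gives $\eta(1,g)=s\,a(g)$.

If $a=0$, then $\eta=0$, so $Z=\delta\kappa$ for a unique $0$-cochain $\kappa$ that vanishes at the base vertex. Uniqueness makes $\kappa$ fixed by $-t$, and connectedness makes it vanish on $\Delta$. Then (a) gives $e(Z)=0$. So $e(Z)$ depends only on the holonomy.

*Step 4: the possible holonomies.* The loops $(g,1)$ and $(1,h)$ commute, and $\eta(g,g)=0$. These two facts give
$$(1-\varepsilon(h))\,a(g)=s\,(1-\varepsilon(g))\,a(h),\qquad(1+s\varepsilon(g))\,a(g)=0.\tag{4}$$
We reduce to one of two cases:

- **(i)** $2a=0$.
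- **(ii)** $m$ is even and $\varepsilon$ is trivial.

If $\varepsilon$ is trivial and $m$ is odd, the second relation in (4) gives (i). Suppose $\varepsilon$ is nontrivial. The first relation gives $2a=0$ on $\ker\varepsilon$. For even $m$, the second relation gives $2a=0$ off $\ker\varepsilon$ as well.

For odd $m$, the first relation shows that $2a$ takes a constant value $\lambda$ off $\ker\varepsilon$. Suppose $\lambda\ne0$. A loop $(g,h)$ in $\Delta$ satisfies $2a(g)+2\varepsilon(g)a(h)=0$, which forces $\chi(g,h)=1$. So the integral local system has a parallel section over $\Delta$ equal to $1$ at the base vertex. This section is fixed by $-t$, since $s=1$.

Extend the section by zero and let $Z_0$ be its coboundary. For $b\in\mathbb T$, $bZ_0$ is a test cycle with holonomy $b(\varepsilon-1)$. Writing $b=2b'$ shows that $e(bZ_0)=2e(b'Z_0)=0$. Adding $bZ_0$ with $4b=\lambda$ brings us to case (i).

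In both cases $a$ is a homomorphism. It kills every loop of $\Gamma_v$, joined to the base by any path, because $\Delta$ contains both the diagonal and $\Gamma_v\times\Gamma_v$. Since the graphs $\Gamma_\nu$ are connected, a covering of $\Gamma$ that is trivial over each $\Gamma_v$ extends to a covering of $P$, by gluing copies of the facets. Hence $a$ factors through $H_1(P;\mathbb Z)$.

*Step 5: model spaces.* Form a finite list of homomorphisms $H_1(P;\mathbb Z)\to G$ with $G$ cyclic. Include all homomorphisms to $\mathbb Z/2$. In case (ii), include also the projections onto the summands of a cyclic decomposition. Then $a$ is a sum of listed homomorphisms, each followed by some homomorphism $G\to\mathbb T$.

Each listed homomorphism is pulled back, along a map $\varphi:P\to\Lambda$, from a $G$-covering of a compact manifold $\Lambda$ that embeds in $\mathbb R^{2m-1}$:

- For $G=\mathbb Z$, take $\Lambda=S^1$.
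- For $G=\mathbb Z/2$, take $\Lambda=\mathbb{RP}^m$, using cellular approximation and (P).
- For $G=\mathbb Z/q$ in case (ii), let $\mathcal L$ be the associated flat complex line bundle. The Euler class $c_1(\mathcal L)^{m/2}$ of $\mathcal L^{\oplus m/2}$ is torsion in $H^m(P;\mathbb Z)\cong\mathbb Z$, so it vanishes. Since the real rank of this bundle equals $\dim P$, it has a unit section. The section defines $\varphi$ into the lens space $\Lambda=S^{m-1}/G$. This space has dimension $m-1$ and so embeds in $\mathbb R^{2m-1}$.

The list and the maps depend only on the space $P$. So in Step 2 we may have subdivided until the images of all facets under all these maps are small.

*Step 6: model cycles.* Fix one such $\varphi$, and lift it over each facet to the covering of $\Lambda$. If $\varphi(\tau)$ meets $\varphi(\tau')$, let $\kappa(\tau,\tau')\in G$ be the unique deck transformation that makes the first lifted image meet the second. Otherwise set $\kappa(\tau,\tau')=0$. Then $\kappa$ is antisymmetric, and by smallness
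$$\kappa(\tau_1,\tau_2)+\kappa(\tau_2,\tau)-\kappa(\tau_1,\tau)=0\tag{5}$$
whenever the three images meet pairwise.

The cochain $\beta(\tau_1\to\tau_2)=\kappa(\tau_1,\tau_2)$ on $\Gamma$ represents the listed homomorphism, up to sign. Consider the untwisted cocycle
$$Z'=\beta\otimes1-1\otimes\beta+\delta\kappa$$
on $\Gamma\times\Gamma$. It has the same holonomy as $\beta$ and changes sign under the swap. Its value on the edge $(\tau_1\to\tau_2)\times\tau$ is the left side of (5). So $Z'$ is supported on pairs of simplices whose images under $\varphi$ are disjoint.

Now apply a homomorphism $G\to\mathbb T$ to the coefficients. In case (ii) there is no twisting and $s=-1$. For $G=\mathbb Z/2$, neither twisting nor signs matter. Either way we obtain a test cycle. With $\Lambda\subset\mathbb R^{2m-1}$, the normalized difference $\varphi(x)-\varphi(x')$ maps its support equivariantly to $S^{2m-2}$, so its value is zero by (b).

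A sum of these cycles has holonomy $a$. Step 3 now gives $e(Z)=0$. □

*Proof of Theorem 4.1(2).* For each piece $Y_i$, attach a cone over its $(m-2)$-skeleton, with a separate new apex for each piece. Call the enlarged pieces $Y_i^+$ and their union $Y^+$. No facet has been added. By Proposition A.4, the $(2m-1)$-skeleton of $D(Y^+)$ maps equivariantly to $S^{2m-2}$.

Since $\pi_{2m-1}(S^{2m-2})=\mathbb Z/2$, the only remaining obstruction lies in $H^{2m}(D(Y^+)/t;\mathbb Z/2)$. It vanishes if it vanishes on every mod $2$ cycle of top degree. By (3), each such cycle is a sum of products $Y_i\times Y_j$ of disjoint pieces without boundary.

For such a pair, $Y_i^+\times Y_j^+$ lies in $D(Y^+)$. By (S), the obstruction restricts there to $\mathrm{Sq}^2v$, where $v$ is the reduction of an integral class of degree $2m-2$. Each factor has reduced cohomology only in degrees $m-1$ and $m$. Hence $v=\sum_ka_k\times b_k$ with all $a_k,b_k$ of degree $m-1$.

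Integrality gives $\mathrm{Sq}^1v=0$, whose component of bidegree $(m,m-1)$ reads $\sum_k\mathrm{Sq}^1a_k\times b_k=0$. Applying $\mathrm{Sq}^1$ to the second factor and using the Cartan formula,
$$\mathrm{Sq}^2v=\sum_k\mathrm{Sq}^1a_k\times\mathrm{Sq}^1b_k=0 .$$
So $D(Y^+)$ maps equivariantly to $S^{2m-2}$. Since $2(2m-1)\ge3(m+1)$ for $m\ge5$, (W) embeds $Y^+\supseteq Y$ in $\mathbb R^{2m-1}$. □

## B THE POLYNOMIAL LOWER BOUND

Let $F$ be the map (2), and let $\rho$ be an interface near $0$ with values in $\mathbb R^d$. We prove $2d\ge3k$.

*Step 1: a quotient by a $2$-group.* Let $C\subset\mathbb R^2$ be the union of the two axes. For $p=(p_{i,c})\in C^k$, put $\mu_v(p)=\sum_i|p_{i,v_i}|$. Then $F_{i,c}(\mu(p))\ne0$ exactly when $p_{i,c}\ne0$. Define
$$S=\{(p,x):\ p\in C^k,\ \ |x_v|=\mu_v(p)\text{ for all }v,\ \ p_{i,c}F_{i,c}(x)\ge0\text{ for all }i,c\}.$$
On $S$, the vectors $F(x)$ and $p$ have the same pattern of signs and zeros. Let $G$ be the group of coordinate sign changes of $x$ that preserve $F$. We claim that each fiber of $S\to C^k$ is a single $G$-orbit.

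Write sign changes additively, as vectors over $\mathbb F_2$. Their effect on $F_{i,c}$ is the pairing with the indicator of $\{v:v_i=c\}$. So $G$ is the annihilator of the affine functions on $\mathbb F_2^k$.

Fix $p$. The indicators with $p_{i,c}\ne0$ involve distinct $i$, so they are independent and the fiber is nonempty. Their common zero set is a subcube $Q$, which is also the zero set of $\mu(p)$. They span all affine functions that vanish on $Q$. Dually, a sign change annihilating them is the sum of an element of $G$ and a change supported on $Q$. The latter does not move $x$, which proves the claim.

*Step 2: a highly connected space of triples.* Triples in $C^3$ of $\ell^1$-norm one form the join of three four-point sets, which is simply connected. Let $E_1$ be this join with four open triangles removed, namely those where all three points lie on one open ray.

The space $E_1$ is still simply connected. Indeed, for distinct rays $a,b,c$, the octahedron $\{a,b\}*\{a,b\}*\{a,c\}$ contains the removed triangle $(a,a,a)$ and no other removed triangle. So the boundary of that triangle bounds a disc in $E_1$.

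Let $E\subset(C^k)^3$ consist of the triples of a fixed small $\ell^1$-norm such that, in every factor $i$, the three points do not all lie on one open ray. This is the join of $k$ copies of $E_1$, so it is $(3k-2)$-connected. The three members of a triple in $E$ never all have the same sign pattern.

*Step 3: the obstruction.* Let $\widetilde E\subset S^3$ be the preimage of $E$. It is compact, and $\widetilde E/G^3=E$. For a triple in $\widetilde E$ the three values of $F$ are not all equal, so neither are the three values of $\rho$. This gives a map
$$\widetilde E\longrightarrow(\mathbb R^d)^3\setminus\text{diagonal}\ \simeq\ S^{2d-1}$$
that commutes with cyclic permutation. The group $\mathbb Z/3$ acts freely on this sphere. Hence the generator of $H^{2d}(B\mathbb Z/3;\mathbb F_3)$ vanishes in the equivariant cohomology of $\widetilde E$.

The order of $G^3$ is prime to $3$. With coefficients in $\mathbb F_3$, the transfer therefore gives
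$$H^*_{\mathbb Z/3}(E)\ \cong\ H^*_{G^3\rtimes\mathbb Z/3}(\widetilde E)\ \hookrightarrow\ H^*_{\mathbb Z/3}(\widetilde E).$$
So the generator vanishes in $H^{2d}_{\mathbb Z/3}(E)$ as well. Since $E$ is $(3k-2)$-connected, the map $H^j(B\mathbb Z/3)\to H^j_{\mathbb Z/3}(E)$ is injective for $j\le3k-1$. Therefore $2d\ge3k$. □
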